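# A short proof of strong convergence of the self adaptive inertial subgradient extragradient algorithm for variational inequalities and multivalued demicontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jolaoso, Taiwo, Alakoya and Mewomo proved that an inertial viscosity subgradient extragradient algorithm converges in norm to a common solution of a monotone Lipschitz variational inequality and finitely many fixed point problems for multivalued demicontractive mappings in a real Hilbert space. Their theorem assumes that a common solution exists, that the mappings satisfy demiclosedness and endpoint conditions, and that the parameters obey the usual control conditions. We give a short, self-contained proof of it. One inequality for the unsquared distance to the solution shows that every late step either contracts this distance or ends in a prescribed ball about the solution. The proof needs no preliminary bound on the iterates, no auxiliary lemma on real sequences, and no division into monotone and nonmonotone cases.

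**Keywords:** variational inequality, subgradient extragradient method, demicontractive mappings, viscosity approximation, strong convergence

**MSC:** 47H09, 47J25, 49J40, 65K15

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. For a mapping $A:H\to H$, the Variational Inequality Problem (VIP) asks for a point $q\in C$ such that

$$\langle Aq,x-q\rangle\ge 0\quad\text{for all }x\in C. \tag{1}$$

Its solution set is written $VI(C,A)$. When $A$ is monotone and $L$-Lipschitz, the extragradient method of Korpelevich [1] approximates a solution using two projections onto $C$ per step. Censor, Gibali and Reich [2] showed that a half-space can take the place of $C$ in the second projection.

**Algorithm 1.1.** (*Subgradient extragradient method*)

$$\begin{cases} w_n=P_C(x_n-\mu Ax_n),\\ Q_n=\{x\in H:\langle x_n-\mu Ax_n-w_n,\,x-w_n\rangle\le0\},\\ x_{n+1}=P_{Q_n}(x_n-\mu Aw_n).\end{cases}$$

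If $0<\mu<1/L$ and the VIP is solvable, these iterates converge weakly. A standard way to obtain norm convergence is to add a viscosity step, as Moudafi [3] and Marino and Xu [4] did for nonexpansive mappings.

In 2019, Jolaoso, Taiwo, Alakoya and Mewomo [5] combined Algorithm 1.1 with such a step, an inertial term, a line search, and an average of multivalued demicontractive mappings. The resulting scheme is Algorithm 3.1 below, and [5, Theorem 3.8] asserts its strong convergence. Their proof first bounds the iterates and then derives a recursion for the squared distance to a solution. It treats separately the cases in which this distance is and is not eventually monotone, by lemmas of Xu [6] and Maingé [7]. Weak cluster points are identified through the maximal monotonicity of the sum of $A$ and the normal cone of $C$.

The shortest route we know in the literature for such algorithms moves the case analysis into a lemma on real sequences due to Saejung and Yotkaew [8]. For example, Tan, Liu and Qin [9, Theorem 3.1] use that lemma for a closely related single-valued scheme. Four claims still have to be proved: boundedness, an estimate for the residuals, a recursion for the squared distance, and the subsequence hypothesis of the lemma. There are also general convergence theorems for sequences of quasi-nonexpansive mappings [10, 11], but an appeal to these only moves the argument elsewhere. More recently, Barros et al. [12, Lemma 3.1] treated Halpern iterations in $\mathbb R^d$ by another sequence lemma, proved in separate stages for the lower and upper limits. This leads to the following question:

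*Can the theorem of [5] be obtained from a single distance estimate, without a boundedness lemma and without a lemma on real sequences?*

We show that it can. Let $r_n$ be the distance from the $n$th iterate to the expected limit, and let $\delta_n$ be the viscosity parameter. Under the assumptions of Section 3, we prove that there is $\gamma>0$ such that, for every $s>0$,

$$r_{n+1}\le\max\{s,\,(1-\gamma\delta_n)r_n\}\quad\text{for all large }n. \tag{2}$$

Since $\sum\delta_n=\infty$, convergence follows at once. To prove (2), we test the iteration against the *unit* vector pointing from the expected limit to the new iterate. The forcing term is then bounded even though nothing is yet known about the iterates. Along the indices where (2) fails, the resulting inequality gives boundedness, vanishing residuals and a contradiction, in that order.

Several ingredients are due to others. Examining only the indices at which descent fails is the idea behind [7, 8]. Forcing descent outside a small ball is a classical device for methods with diminishing steps; compare Fukushima [13] and Yamada and Ogura [14]. Lemmas 2.3 and 3.3 consist of standard computations (see [2, 5, 15, 16]), which we prove in full. Our contribution is the direct proof of (2), which replaces the rest of the usual argument.

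## 2 Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. If $K\subseteq H$ is nonempty, closed and convex, the metric projection $P_K$ is nonexpansive, and for $y\in K$,

$$y=P_Ku\iff\langle u-y,x-y\rangle\le0\quad\text{for all }x\in K. \tag{3}$$

Besides this, we use only Banach's contraction principle and three basic facts: bounded sequences in $H$ have weakly convergent subsequences, weakly convergent sequences are bounded, and closed convex sets are weakly closed.

**Definition 2.1.** A mapping $A:H\to H$ is *monotone on $C$* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. A bounded linear operator $D$ on $H$ is *strongly positive with coefficient $\rho>0$* if $\langle Dx,x\rangle\ge\rho\|x\|^2$ for all $x\in H$.

Let $CB(H)$ be the family of nonempty closed bounded subsets of $H$, with the Pompeiu–Hausdorff metric $d_H$. For $S:H\to CB(H)$, put $F(S)=\{p:p\in Sp\}$.

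**Definition 2.2.** Let $S:H\to CB(H)$ and $0\le\kappa<1$.

1. $S$ is *$\kappa$-demicontractive* if $F(S)\neq\emptyset$ and $d_H(Sy,Sp)^2\le\|y-p\|^2+\kappa\operatorname{dist}(y,Sy)^2$ for all $y\in H$ and $p\in F(S)$. For $\kappa=0$ it is called *quasi-nonexpansive*.
2. $S$ satisfies the *endpoint condition* if $Sp=\{p\}$ for all $p\in F(S)$.
3. $I-S$ is *demiclosed at zero* if $y_n\rightharpoonup q$, $v_n\in Sy_n$ and $y_n-v_n\to0$ together imply $q\in F(S)$.

The next lemma describes both kinds of solution set by half-spaces. Part (i) is Minty's lemma [15]; for (ii), compare [16].

**Lemma 2.3.** *Let $A:H\to H$ be continuous, and monotone on $C$. Let $S:H\to CB(H)$ be $\kappa$-demicontractive and satisfy the endpoint condition.*

*(i) A point $q\in C$ lies in $VI(C,A)$ if and only if $\langle Ax,x-q\rangle\ge0$ for all $x\in C$.*

*(ii) A point $p\in H$ lies in $F(S)$ if and only if $2\langle v-y,y-p\rangle\le-(1-\kappa)\|v-y\|^2$ for all $y\in H$ and $v\in Sy$.*

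*In particular, $VI(C,A)$ and $F(S)$ are closed and convex.*

*Proof.* (i) If $q\in VI(C,A)$, then $\langle Ax,x-q\rangle\ge\langle Aq,x-q\rangle\ge0$. For the converse, replace $x$ by $q+t(x-q)$, divide by $t$ and let $t\downarrow0$.

(ii) If $p\in F(S)$, then $\|v-p\|^2\le d_H(Sy,\{p\})^2\le\|y-p\|^2+\kappa\|v-y\|^2$. Expanding $\|(v-y)+(y-p)\|^2$ gives the inequality. Conversely, the choice $y=p$ shows that every $v\in Sp$ equals $p$. $\square$

## 3 Main results

We make the following standing assumptions.

- $A:H\to H$ is $L$-Lipschitz, and is monotone on $C$.
- For $i=1,\dots,m$, the mapping $S_i:H\to CB(H)$ is $\kappa_i$-demicontractive and satisfies the endpoint condition, and $I-S_i$ is demiclosed at zero. We put $\kappa=\max_i\kappa_i$, so every $S_i$ is $\kappa$-demicontractive.
- $\Gamma=VI(C,A)\cap\bigcap_{i=1}^mF(S_i)$ is nonempty.
- $f:H\to H$ is a contraction with constant $\lambda\in(0,1)$, $D$ is a strongly positive bounded linear operator with coefficient $\rho$, and $0<\xi<\rho/\lambda$.

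The parameters $\delta_n\in(0,1)$, $\epsilon_n\ge0$ and $\beta_{n,i}\ge0$, with $\sum_{i=0}^m\beta_{n,i}=1$, satisfy:

- (C1) $\delta_n\to0$ and $\sum_n\delta_n=\infty$;
- (C2) $\liminf_n(\beta_{n,0}-\kappa)\beta_{n,i}>0$ for $i=1,\dots,m$;
- (C3) $\epsilon_n/\delta_n\to0$.

**Algorithm 3.1.** ([5])

**Step 0:** Fix $\alpha\ge3$, $\sigma>0$, $\ell,\eta\in(0,1)$ and $x_0,x_1\in H$. Carry out Steps 1–3 for $n=1,2,\dots$.

**Step 1:** Pick $\alpha_n\in[0,\frac{n-1}{n+\alpha-1}]$ with $\alpha_n\|x_n-x_{n-1}\|\le\epsilon_n$, and put $u_n=x_n+\alpha_n(x_n-x_{n-1})$.

**Step 2:** Let $\mu_n$ be the first of the numbers $\sigma,\sigma\ell,\sigma\ell^2,\dots$ for which $w_n=P_C(u_n-\mu_nAu_n)$ satisfies

$$\mu_n\|Au_n-Aw_n\|\le\eta\|u_n-w_n\|. \tag{4}$$

**Step 3:** With $Q_n=\{x\in H:\langle u_n-\mu_nAu_n-w_n,\,x-w_n\rangle\le0\}$, put

$$\begin{cases} y_n=P_{Q_n}(u_n-\mu_nAw_n),\\ z_n=\beta_{n,0}y_n+\sum_{i=1}^m\beta_{n,i}v_{n,i},\quad\text{where }v_{n,i}\in S_iy_n\text{ is arbitrary},\\ x_{n+1}=\delta_n\xi f(x_n)+(I-\delta_nD)z_n.\end{cases}$$

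Every trial value not exceeding $\eta/L$ passes the test (4), so the line search terminates. This observation, Step 1 and (3) give, respectively,

$$\mu_n\ge\min\{\sigma,\ell\eta/L\}>0,\qquad\|u_n-x_n\|\le\epsilon_n,\qquad C\subseteq Q_n. \tag{5}$$

**Remark 3.2.** These are the hypotheses of [5, Theorem 3.8], with three points of wording made precise.

(i) That theorem writes $A:C\to H$, but the algorithm evaluates $A$ at $u_n$, which may lie outside $C$. We take $A$ to be Lipschitz on $H$, as in [5, Definition 2.1], and require monotonicity only on $C$. A monotone Lipschitz mapping given only on $C$ is covered through its extension $A\circ P_C$.

(ii) In [5], $D$ is called a bounded operator with coefficient $\rho$. The proof there uses linearity and $\|I-\delta_nD\|\le1-\delta_n\rho$, which imply strong positivity. We do not assume that $D$ is self-adjoint.

(iii) The paragraph preceding the algorithm in [5] also confines the parameter sequences to an interval $[a,b]\subset(0,1)$. For $\delta_n$ and $\epsilon_n$ this conflicts with (C1) and (C3), and we omit the restriction altogether.

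We need one lemma about the passage from $u_n$ to $z_n$.

**Lemma 3.3.** *Let $p\in\Gamma$ and $d_n=\|u_n-p\|-\|z_n-p\|$. Then $d_n\ge0$ for all large $n$. If $u_n\rightharpoonup q$ and $d_n\to0$ along a subsequence, then $q\in\Gamma$ and $z_n-u_n\to0$ along that subsequence.*

*Proof.* We omit the index $n$ in the first computation:

$$\begin{aligned}
\|u-p\|^2-\|y-p\|^2&=\|u-y\|^2+2\langle u-y,y-p\rangle\\
&\ge\|u-y\|^2+2\mu\langle Aw,y-p\rangle&&\text{by (3), as }p\in Q\\
&\ge\|u-y\|^2+2\mu\langle Aw,y-w\rangle&&\text{by Lemma 2.3(i)}\\
&=\|u-w\|^2+\|w-y\|^2-2\langle u-\mu Aw-w,y-w\rangle\\
&\ge\|u-w\|^2+\|w-y\|^2-2\mu\langle Au-Aw,y-w\rangle&&\text{as }y\in Q\\
&\ge(1-\eta)\big(\|u-w\|^2+\|w-y\|^2\big)&&\text{by (4).}
\end{aligned}$$

Next, $z_n-y_n=\sum_{i=1}^m\beta_{n,i}(v_{n,i}-y_n)$, so the Cauchy–Schwarz inequality gives $\|z_n-y_n\|^2\le(1-\beta_{n,0})\sum_{i=1}^m\beta_{n,i}\|v_{n,i}-y_n\|^2$. Together with Lemma 2.3(ii), this yields

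$$\begin{aligned}\|y_n-p\|^2-\|z_n-p\|^2&=-2\langle z_n-y_n,y_n-p\rangle-\|z_n-y_n\|^2\\&\ge\sum_{i=1}^m(\beta_{n,0}-\kappa)\beta_{n,i}\|v_{n,i}-y_n\|^2.\end{aligned}$$

Add the two estimates. By (C2), there is $c>0$ such that, for all large $n$,

$$\|u_n-p\|^2-\|z_n-p\|^2\ge c\Big(\|u_n-w_n\|^2+\|w_n-y_n\|^2+\sum_{i=1}^m\|v_{n,i}-y_n\|^2\Big). \tag{6}$$

In particular, $d_n\ge0$ for these $n$.

Now take limits along the given subsequence. The left side of (6) is at most $2d_n\|u_n-p\|\to0$, so every term on the right tends to zero. Hence $z_n-u_n\to0$, $w_n\rightharpoonup q$ and $y_n\rightharpoonup q$. Demiclosedness gives $q\in F(S_i)$ for every $i$, and $q\in C$ because $w_n\in C$. For $x\in C$, monotonicity, the inclusion $C\subseteq Q_n$ and (4) give in turn

$$\begin{aligned}\mu_n\langle Ax,x-w_n\rangle&\ge\mu_n\langle Aw_n,x-w_n\rangle\\&\ge\langle u_n-w_n-\mu_n(Au_n-Aw_n),x-w_n\rangle\to0.\end{aligned}$$

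Since $\inf_n\mu_n>0$, we obtain $\langle Ax,x-q\rangle\ge0$. By Lemma 2.3(i), $q\in VI(C,A)$. $\square$

We can now prove the theorem of [5].

**Theorem 3.4.** *Under the standing assumptions and (C1)–(C3), there is exactly one $x^*\in\Gamma$ with*

$$\langle(D-\xi f)x^*,x^*-x\rangle\le0\quad\text{for all }x\in\Gamma, \tag{7}$$

*or equivalently with $x^*=P_\Gamma(I-D+\xi f)x^*$. Every sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to $x^*$.*

*Proof.* Put $\gamma=(\rho-\xi\lambda)/3>0$ and $\tau=\rho-\gamma=\xi\lambda+2\gamma$. Since $\|I-tD\|^2\le1-2t\rho+t^2\|D\|^2$ for $t>0$, and $\tau<\rho$, we have

$$\|I-tD\|\le1-\tau t\quad\text{for all small }t>0. \tag{8}$$

The set $\Gamma$ is closed and convex by Lemma 2.3. By (3), for every $t>0$ the fixed points of $P_\Gamma(I-tD+t\xi f)$ are exactly the solutions of (7) in $\Gamma$. For small $t$, (8) makes this mapping a contraction with constant $1-2\gamma t$. This proves the first assertion.

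Write

$$r_n=\|x_n-x^*\|,\qquad d_n=\|u_n-x^*\|-\|z_n-x^*\|,\qquad g=\xi f(x^*)-Dx^*.$$

Then $\|z_n-x^*\|\le r_n+\epsilon_n-d_n$ by (5), and

$$x_{n+1}-x^*=(I-\delta_nD)(z_n-x^*)+\delta_n\xi\big(f(x_n)-f(x^*)\big)+\delta_ng. \tag{9}$$

Fix $s>0$. We claim that (2) holds. Otherwise there is an infinite set $J$ of indices for which

$$r_{n+1}>s\quad\text{and}\quad r_{n+1}>(1-\gamma\delta_n)r_n.$$

After discarding finitely many indices, we may assume for $n\in J$ that $d_n\ge0$, that $\tau\delta_n\le\frac12$, and that (8) holds with $t=\delta_n$. Taking the inner product of (9) with the unit vector $e_n=(x_{n+1}-x^*)/r_{n+1}$ gives

$$(1-\gamma\delta_n)r_n<r_{n+1}\le(1-\tau\delta_n)(r_n+\epsilon_n-d_n)+\xi\lambda\delta_nr_n+\delta_n\langle g,e_n\rangle.$$

Since $\tau-\xi\lambda=2\gamma$, it follows that

$$\boxed{\;\gamma r_n+\frac{d_n}{2\delta_n}\le\frac{\epsilon_n}{\delta_n}+\langle g,e_n\rangle\qquad(n\in J).\;} \tag{10}$$

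In this paragraph and the next, all limits are taken along $J$. The right side of (10) is at most $\|g\|+o(1)$, and both terms on the left are nonnegative. So $\{x_n\}_{n\in J}$ is bounded and $d_n\to0$. Passing to an infinite subset of $J$, we may assume that $x_n\rightharpoonup q$. As $u_n-x_n\to0$, Lemma 3.3 gives $q\in\Gamma$ and $z_n-x_n\to0$. Hence $x_{n+1}-z_n=\delta_n(\xi f(x_n)-Dz_n)\to0$, and so $x_{n+1}-x_n\to0$.

By (7), $\langle g,x_{n+1}-x^*\rangle\to\langle g,q-x^*\rangle\le0$. Because $r_{n+1}>s$, this implies $\limsup\langle g,e_n\rangle\le0$. Now (10) gives $r_n\to0$. Thus $r_{n+1}\le r_n+\|x_{n+1}-x_n\|\to0$, which contradicts $r_{n+1}>s$. The claim is proved.

Choose $N$ such that the inequality in (2) holds and $\gamma\delta_n<1$ for all $n\ge N$. By induction,

$$r_{n+1}\le\max\Big\{s,\;r_N\prod_{k=N}^{n}(1-\gamma\delta_k)\Big\}\qquad(n\ge N).$$

The product tends to zero by (C1), so $r_n\le s$ for all large $n$. Since $s>0$ was arbitrary, $x_n\to x^*$. $\square$

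Taking $\kappa=0$ gives the quasi-nonexpansive case; compare [5, Corollary 3.9].

**Corollary 3.5.** *Let the standing assumptions hold with every $S_i$ quasi-nonexpansive. If (C1) and (C3) hold and $\inf_{n,i}\beta_{n,i}>0$, then the sequence generated by Algorithm 3.1 converges strongly to the unique solution $x^*\in\Gamma$ of (7).*

**Remark 3.6.** The rules for $\alpha_n$ and $\mu_n$ entered the proof only through (4), $\inf_n\mu_n>0$ and $\|u_n-x_n\|=o(\delta_n)$. Theorem 3.4 therefore remains true for any choice of $u_n$ and $\mu_n$ with these three properties.

## 4 Numerical example

The following example can be computed exactly. It shows that $s$ cannot be replaced by $0$ in (2), because the distance to the limit may increase infinitely often.

**Example 4.1.** Let $H=C=\mathbb R$, $A=0$, $m=1$ and $S_1x=\{-\theta x:0\le\theta\le1\}$. Then $S_1$ is quasi-nonexpansive, $S_10=\{0\}$ and $\Gamma=F(S_1)=\{0\}$. Also, $I-S_1$ is demiclosed at zero, since $|x-v|\ge|x|$ for $v\in S_1x$.

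Take $D=I$, $\rho=\xi=1$, $f\equiv1$, $\alpha_n=\epsilon_n=0$, $\beta_{n,0}=\beta_{n,1}=\frac12$ and $\delta_n=\frac1{n+1}$. Then $u_n=w_n=y_n=x_n$. Choose $v_{n,1}=-x_n$ for odd $n$ and $v_{n,1}=0$ for even $n$. For any starting points and all $n\ge2$,

$$x_n=\frac1n\quad(n\text{ even}),\qquad x_n=\frac3{2n}\quad(n\text{ odd}).$$

Thus $x_n\to0$, although $r_{n+1}>r_n$ for every even $n\ge4$. As (2) requires, these increasing steps eventually end inside any given ball about $0$.

## 5 Concluding remarks

We have proved the strong convergence theorem of [5] using only elementary Hilbert space facts and the contraction principle. The argument differs from earlier ones in the following respects.

(i) Both [5] and [9] prove boundedness, a residual estimate and a recursion for the squared distance as separate steps. Inequality (10) does the work of all three. Since the distance is not squared, the inertial term costs one triangle inequality and produces no cross terms.

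(ii) The sequence lemmas of [6, 7, 8, 12] are neither quoted nor reproved. Their place is taken by the one-line induction that ends the proof, and no distinction between monotone and nonmonotone behaviour arises.

(iii) Lemma 2.3 serves three purposes: it shows that $P_\Gamma$ is defined, it supplies the inequalities behind (6), and it identifies weak limits as solutions of the VIP. The theory of maximal monotone operators used in [5] is not needed.
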